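# How Far Passive Valves Can Improve on Static Feedback: Sharp Orders for Identical Basins With Zero-Mean Inflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance-guaranteed control (PGC) certifies that the mean-square level error of a watershed is no larger than under the best static valve setting. We determine the order of the largest factor by which this certificate can be improved. The setting is a discrete-time network of $n$ identical basins with sector-bounded valves, i.i.d. zero-mean net inflow, and a reference equal to the outfall level. No causal controller gains more than a factor $n+\frac12$. If the inflows to different basins are uncorrelated and have equal variances, the limit is $O(n/\log^2 n)$. A uniform cascade with Gaussian inflow attains both orders. On this cascade, with independent standard Gaussian inflows, the static cost has order $n^2$, the optimal cost has order $n\log^2 n$, and the cost of PGC is at least of order $n^{3/2}$.

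## I. Introduction

A valve between two basins can throttle a flow but cannot send water toward the higher level. This power directionality constraint makes feedback design nonlinear even when the plant is linear. PGC handles it by optimizing a static valve setting and then constructing a nonlinear law that does no worse [2], [3]. Shell, Moalemi, Kerkez and Scruggs [1] extended PGC to reference tracking and to disturbances known through two moments, and applied it to watersheds. Their result gives

$$J^\star\le J_{\rm PGC}\le \bar J,$$

where $J^\star$ is the optimal causal cost and $\bar J$ is the optimal static cost. Their Remark 1 leaves both gaps unquantified.

This paper asks how large $\bar J/J^\star$ can be. With arbitrary references and mean inflows it is unbounded even for one basin (Remark 1 below). We therefore study the balanced case, where the net inflow has mean zero and the reference is the outfall level. Rainfall offset by a constant withdrawal is an example. For $n$ identical basins, in the discretization of Section II, the answer is as follows.

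| Inflow covariance | Bound on $\bar J/J^\star$ for every network and inflow law | Attained by a uniform cascade with Gaussian inflow |
|---|---|---|
| Arbitrary | $n+\frac12$ | $\Omega(n)$, for a suitable covariance |
| $\sigma^2I$ | $O(n/\log^2n)$ | $\Omega(n/\log^2n)$ |

In the second example we also prove that $J_{\rm PGC}/J^\star=\Omega(\sqrt n/\log^2n)$. The PGC controller itself, and not only its certificate, is thus polynomially far from optimal.

The gain comes from rectification. Random inflow keeps reversing the level difference across each valve. A valve that opens at the right moments can therefore act as a small pump in either direction.

The closest earlier work is on the limits of semi-active control. Harvey *et al.* [5] compute such limits numerically for a given plant and excitation. Mean power constraints appear in [4], and quadratic test functions are a standard source of lower bounds [6]. The order $n^2$ for a static cascade is the familiar one-dimensional coherence law [7]. Rectification by feedback is known from ratchets [8], and our valve rule borrows the virtual queues of [9]. We know of no earlier determination of the worst-case order of $\bar J/J^\star$ for valve networks, and no earlier proof of a polynomial gap between PGC and the optimum.

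Section II gives the model and Section III proves the limits. Section IV shows how valves emulate pumps. Section V treats the cascade, and Section VI concludes.

## II. System Modeling

### A. General Assumptions

A network consists of $n\ge2$ basins of unit area and an outfall, joined by valves into a connected graph. Every vector indexed by the basins is extended by zero at the outfall. For a valve $e=(i,j)$, let $(Dh)_e=h_i-h_j$. The levels obey

$$h_{k+1}=h_k-D^Tf_k+w_k,\qquad f_{e,k}=z_{e,k}\,c_e\,(Dh_k)_e,\qquad h_0=0,\tag{1}$$

where $z_{e,k}\in[0,1]$ is the valve opening. The conductances $c_e>0$ satisfy $\sum_{e\ni i}c_e\le\frac12$ at each basin, which amounts to choosing a short enough sampling period. The inflows $w_k$ are i.i.d. with mean zero and covariance $S\succ0$.

A controller is causal if $z_k$ depends only on $w_0,\dots,w_{k-1}$. Its cost is $J=\mathcal E\{\|h\|^2\}$, where

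$$\mathcal E\{X\}=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E X_k .$$

Always $J\ge\operatorname{tr}S$. The infimum of $J$ over causal controllers is $J^\star$.

Put $L_z=D^T\operatorname{diag}(z_ec_e)D$. Let $L$ be its value with all valves open, and let $G=L^{-1}$. Then $0\preceq L_z\preceq L\preceq I$. Write $h^+=(I-L_z)h$ for the levels just before inflow is added. Since $\|h\|^2-\|h^+\|^2\ge h^TL_zh$, summing over time gives

$$\mathcal E\Big\{\sum_e f_e^2/c_e\Big\}\le\mathcal E\{h^TL_zh\}\le\operatorname{tr}S.\tag{2}$$

We also need a weighted energy inequality. For weights $\omega_i\ge0$, define

$$Q=\sum_{e=(i,j)}z_ec_e(\omega_i+\omega_j)(h_i-h_j)^2 .$$

Then

$$\sum_i\omega_i(h_i^+)^2+\tfrac12Q\le\sum_i\omega_ih_i^2+\sum_{e=(i,j)}z_ec_e\,|\omega_i-\omega_j|\,|h_i^2-h_j^2|.\tag{3}$$

To see this, note that $h_i^+=\sum_jp_{ij}h_j$ is an average, with $p_{ij}=z_ec_e$ for $e=(i,j)$ and $p_{ii}\ge\frac12$. Its variance is at least $p_{ii}\sum_jp_{ij}(h_i-h_j)^2$, so

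$$(h_i^+)^2\le\sum_jp_{ij}h_j^2-\tfrac12\sum_jp_{ij}(h_i-h_j)^2.$$

Multiplying by $\omega_i$ and summing gives (3).

### B. Static Feedback and PGC

System (1) is an instance of the general plant in [1, Sec. II-A], with $y^\star=0$ and

$$A=B_w=C_y=I,\qquad B_u=C_v^T=D^T\operatorname{diag}(\sqrt{2c_e}),\qquad D_u=I,\qquad D_w=0.$$

The plant is passive because $\|B_u\|^2\le2$. The sector variable $\tilde z_e\in[0,1]$ of [1] corresponds to $z_e=2\tilde z_e/(1+\tilde z_e)$. This is a forward discretization of the valve law. The midpoint discretization of [1, Sec. II-B] has a different feedthrough and is not treated here.

A constant setting $z$ has cost $\operatorname{tr}\{S(2L_z-L_z^2)^{-1}\}$, which is infinite if $L_z$ is singular. With all valves open the cost is $\operatorname{tr}(SP)$, where

$$P=\tfrac12G+\tfrac12(2I-L)^{-1}.$$

It follows that

$$\tfrac12\operatorname{tr}(GS)\le\bar J\le\tfrac12\operatorname{tr}(GS)+\tfrac12\operatorname{tr}S.\tag{4}$$

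If $S=I$, opening all valves is the unique static optimum, because $1/(2\lambda-\lambda^2)$ is strictly decreasing on $(0,1]$. The PGC law of [1], with the diagonal gains used in its watershed application, then minimizes $(h^+)^TPh^+$ over $z$ at each step.

*Remark 1:* Without the balance assumption, no bound on $\bar J/J^\star$ exists. Take one basin with $c=\frac12$, inflow uniform on $\{0,2\}$, and reference $y^\star\ge3$. Draining to $y^\star-1$ at each step has cost $1$. A static setting with mean level $\ell$ costs at least $(\ell-y^\star)^2+\ell/2\ge y^\star/2-\frac1{16}$.

## III. Performance Limits

Fix a causal controller with $J<\infty$. For any $\Pi\succeq0$, the expected one-step increase of $h^T\Pi h$ is at least $\operatorname{tr}(\Pi S)-2\mathbb E[h^T\Pi L_zh]$. Sum over horizons $T$ along which $\mathbb E\|h_T\|^2$ stays bounded. This gives

$$\operatorname{tr}(\Pi S)\le2\,\mathcal E\{h^T\Pi L_zh\}.\tag{5}$$

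Let $X$ be a matrix with $n$ columns, and let $\|X\|_*$ be the sum of its singular values. When $S=I$, taking $\Pi=(X^TX)^{1/2}$ and applying Cauchy–Schwarz yields

$$\|X\|_*^2\le4J\,\mathcal E\{\|XL_zh\|^2\}.\tag{6}$$

### A. Unit Potentials

We build $X$ from electrical potentials [10]. Call $\varphi=G\mu$ a *unit potential* if $\mu\ge0$ and $\sum_i\mu_i\le1$. The maximum principle gives $\varphi\ge0$. For $e=(i,j)$, define

$$I_e=[\min(\varphi_i,\varphi_j),\max(\varphi_i,\varphi_j)),\qquad \iota_e=c_e|I_e|.$$

Thus $\iota_e$ is the current through $e$. Summing $L\varphi=\mu$ over $\{i:\varphi_i>\theta\}$ shows that

$$\sum_{e:\,\theta\in I_e}\iota_e\le1\qquad(\theta\ge0).\tag{7}$$

In particular, the current entering any basin and the current leaving it are each at most one. Hence

$$\sum_{e=(i,j)}\iota_e(h_i^2+h_j^2)\le2\|h\|^2,\qquad\sum_e\iota_e(Dh)_e^2\le4\|h\|^2.\tag{8}$$

Let $F(\theta)=\sum_{i:\varphi_i>\theta}(L_zh)_i$ be the net water flow out of a superlevel set. By (7) and Cauchy–Schwarz,

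$$F(\theta)^2\le\sum_{e:\,\theta\in I_e}f_e^2/\iota_e.\tag{9}$$

**Lemma 1.** *Let $S=I$. Let $\varphi$ be a unit potential, with the basins numbered so that $\varphi_1\ge\dots\ge\varphi_n$. For every integer $2\le M\le\sqrt n$,*

$$\varphi_1\le4J,\qquad\varphi_{M^2}\le\frac{16\pi^2J}{\ln^2M}.$$

*Proof:* Set $\varphi_i=0$ for $i>n$.

For the first bound, take $X_{ji}=(\varphi_j-\varphi_{j+1})\mathbf 1\{i\le j\}$. Then $\|X\|_*\ge\operatorname{tr}X=\varphi_1$. By (9) and (8),

$$\|XL_zh\|^2\le\sum_{e:\,\iota_e>0}|I_e|^2f_e^2/\iota_e\le\sum_e\iota_e(Dh)_e^2\le4\|h\|^2.$$

Now (6) gives $\varphi_1\le4J$.

For the second bound, let $\rho=\varphi_{M^2}$. The intervals $K_b=[\varphi_{(b+1)M},\varphi_{bM}]$, $b\ge M$, have lengths $R_b$ summing to $\rho$. Discard those of length zero. For $\theta\in K_b$, let $\omega(\theta)$ be the distance to the nearer endpoint of $K_b$, and let $\omega=0$ above $\rho$. Define

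$$X_{bi}=\frac4{R_b}\int_{K_b}\omega(\theta)\,\mathbf 1\{\varphi_i>\theta\}\,d\theta .$$

Since $\int_{K_b}\omega=R_b^2/4$, we have $X_{bi}=R_b$ for $i\le bM$ and $X_{bi}=0$ for $i>(b+1)M$.

We bound $\|X\|_*$ from below by the standard argument for triangular matrices [11]. Hilbert's inequality [12] states that the matrix with entries $1/(b-a)$ for distinct integers $a,b$, and zero diagonal, has norm at most $\pi$. Put $a(i)=\lfloor(i-1)/M\rfloor$ and

$$H_{bi}=\frac{1}{\pi\sqrt M\,(b-a(i))},$$

with $H_{bi}=0$ when $a(i)=b$. Then $\|H\|\le1$, so

$$\|X\|_*\ge\sum_{b,i}X_{bi}H_{bi}=\frac{\sqrt M}\pi\sum_bR_b\Big(1+\frac12+\dots+\frac1b\Big)\ge\frac{\sqrt M}\pi\,\rho\ln M.\tag{10}$$

Next apply (3) with $\omega_i=\omega(\varphi_i)$. The interior of each $K_b$ contains at most $M$ of the values $\varphi_i$, so $\sum_i\omega_i\le M\rho/2$. Since $\omega$ is 1-Lipschitz, (8) bounds the last term of (3) by $2\|h\|^2$. The inflow adds $\sum_i\omega_i$ to the expected weighted energy at each step. Therefore

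$$\mathcal E\{Q\}\le M\rho+4J.$$

On $I_e$ we have $\omega\le\frac12(\omega_i+\omega_j+|I_e|)$. Cauchy–Schwarz on each $K_b$, followed by (9) and (8), gives

$$\|XL_zh\|^2\le4\int\omega F^2\,d\theta\le2\sum_{e=(i,j)}\frac{f_e^2}{c_e}\,(\omega_i+\omega_j+|I_e|)\le2Q+8\|h\|^2.$$

Substituting these bounds and (10) into (6) yields

$$\rho^2\ln^2M\le8\pi^2J\,(\rho+8J/M).$$

If $\rho\ge8J/M$, the claim follows from this inequality. Otherwise it follows from $M\ge\ln^2M$. ∎

### B. The Largest Possible Improvement

**Theorem 1.** *For every network and inflow law of Section II-A:*

*(a) $\bar J\le(n+\frac12)J^\star$.*

*(b) If $S=\sigma^2I$, then $\bar J\le C\,\dfrac{n}{\ln^2n}\,J^\star$, where $C$ is an absolute constant.*

*Proof:* (a) Column $v$ of $G$ is a unit potential $\varphi$, and

$$(L_zG)_{iv}=\sum_{e=(i,j)}z_ec_e(\varphi_i-\varphi_j).$$

The positive terms total at most one, and so do the absolute values of the negative terms. Every entry of $L_zG$ thus lies in $[-1,1]$, so $\|L_zG\|\le n$. Taking $\Pi=G$ in (5) gives $\operatorname{tr}(GS)\le2nJ$. Now use (4) and $J\ge\operatorname{tr}S$.

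(b) By scaling and by (a), we may assume $S=I$ and $n\ge16$. Since $L_zGL_z\preceq L_z$, taking $X=G^{1/2}$ in (6) and using (2) gives $\operatorname{tr}G^{1/2}\le2\sqrt{nJ}$.

For $t>0$, let $\mu_v$ be column $v$ of $\exp(-tL/2)$. It is nonnegative with sum at most one. The inequality $(1-\exp(-t\lambda))/\lambda\le\sqrt{t/\lambda}$ shows that

$$\operatorname{tr}G\le\sqrt t\,\operatorname{tr}G^{1/2}+\sum_v\mu_v^TG\mu_v.$$

Lemma 1 gives $\|\mu_v\|^2=\exp(-tL)_{vv}\le G_{vv}/t\le4J/t$.

Let $M=\lfloor n^{1/4}\rfloor$. The $M^2$ basins where $G\mu_v$ is largest carry $\mu_v$-mass at most $M\|\mu_v\|$. Applying Lemma 1 to $G\mu_v$, we obtain

$$\mu_v^TG\mu_v\le\frac{16\pi^2J}{\ln^2M}+8MJ\sqrt{J/t}.$$

The choice $t=4MJ\sqrt n$ now gives

$$\operatorname{tr}G\le\Big(\frac{16\pi^2n}{\ln^2M}+8n^{7/8}\Big)J.$$

Together with (4) and $J\ge n$, this proves (b). ∎

*Remark 2:* Like the guarantee of [1], Theorem 1 uses only two moments of the inflow. Its constants do not depend on the topology or the conductances.

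## IV. Control Synthesis

The controllers that attain these limits are designed in two stages. First, a policy is chosen for a simulated network in which each valve is replaced by a small reversible pump. Second, the real valves are made to follow that simulation.

### A. Emulating Pumps With Valves

Define $m_e=\min_{x\in\mathbb R}\mathbb E|x+(Dw_0)_e|$.

**Theorem 2.** *For any network and inflow law of Section II-A, let $\hat f_k$ be causal flows, of either sign, with $|\hat f_{e,k}|\le c_em_e/2$. Define*

$$\hat h_{k+1}=\hat h_k-D^T\hat f_k+w_k,\qquad\hat h_0=0,\qquad\delta_k=\sum_{t<k}(f_t-\hat f_t).$$

*Open valve $e$ fully when $\delta_{e,k}(Dh_k)_e<0$, and close it otherwise. Then*

$$J\le\mathcal E\{\|\hat h\|^2\}+\tfrac92\operatorname{tr}S.$$

*Proof:* We have $D^T\delta=\hat h-h$. The valve rule gives

$$2\delta_ef_e/c_e=\delta_e(Dh)_e-|\delta_e|\,|(Dh)_e|.$$

Hence the one-step increase of $V=\sum_e\delta_e^2/c_e$ is at most

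$$(\hat h-h)^Th+\sum_e|\delta_e|\big(m_e-|(Dh)_e|\big)+\sum_e(f_e-\hat f_e)^2/c_e.$$

The first term is at most $\frac12(\|\hat h\|^2-\|h\|^2)$.

The second term has nonpositive expectation. Indeed, $h_k=h_{k-1}^++w_{k-1}$, and $w_{k-1}$ is independent of $(\delta_k,h_{k-1}^+)$.

For the third term, use $(f-\hat f)^2\le\frac32f^2+3\hat f^2$. We have $\sum_e\hat f_e^2/c_e\le\frac14\operatorname{tr}(LS)\le\frac14\operatorname{tr}S$. With (2), the long-run average of the third term is at most $\frac94\operatorname{tr}S$.

Since $V\ge0$ and $V$ starts at zero, averaging over time proves the claim. ∎

*Remark 3:* The pump policy may be designed for an auxiliary inflow $g_k$, provided $\mathbb E[g_k\mid w_k]=w_k$. It may also use other auxiliary variables drawn with $g_k$, all jointly i.i.d. over time. Replace $\hat f_k$ and $\hat h_k$ by their conditional expectations given $w_0,\dots,w_{k-1}$. The resulting system is driven by $w_k$ and obeys the same flow bounds. By Jensen's inequality its cost is no larger.

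### B. A Scalar Pump Loop

**Lemma 2.** *Let $x_0=0$ and $x_{k+1}=x_k-\beta_k\operatorname{sgn}x_k+\xi_k$. Suppose that $\beta_k\in(0,1]$ is known at time $k$, and that $\xi_k$ is standard Gaussian and independent of the past. Then $\mathcal E\{x^2\}\le73\,\mathcal E\{\beta^{-2}\}$.*

*Proof:* Since $\mathbb E(y+\xi)^4=y^4+6y^2+3$, the conditional mean of $x_{k+1}^4-x_k^4$ is at most $-4\beta_k|x_k|^3+12x_k^2+10$. Write $\langle\cdot\rangle$ for the expected average over a finite horizon. Then $4\langle\beta|x|^3\rangle\le12\langle x^2\rangle+10$.

Splitting at $|x|=6/\beta$ shows that $x^2\le\frac16\beta|x|^3+36\beta^{-2}$. Therefore

$$\langle x^2\rangle\le\tfrac12\langle x^2\rangle+\tfrac5{12}+36\langle\beta^{-2}\rangle,$$

and the claim follows from $\beta\le1$. ∎

## V. Application to a Uniform Cascade

In the uniform cascade, valve $i$ joins basin $i$ to basin $i+1$, valve $n$ leads to the outfall, and every conductance is $\frac14$. Thus $(D^Tf)_i=f_i-f_{i-1}$, with the convention $f_0=0$. Also $G=4D^{-1}D^{-T}$ and $\operatorname{tr}G=2n(n+1)$.

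### A. Optimal Performance

**Theorem 3.** *On the uniform cascade, both orders in Theorem 1 are attained.*

*(a) Let the $w_{i,k}$ be independent, with a fixed law of mean zero and variance one that is Gaussian or bounded. Then $\bar J=n^2+O(n)$ and $J^\star=\Theta(n\log^2n)$, with constants depending only on the law.*

*(b) Let $w_k$ be Gaussian with $S=n^{-1}\mathbf 1\mathbf 1^T+D^TD$. Then $\bar J\ge\frac23n^2$ and $J^\star=O(n)$.*

*Proof:* (a) The value of $\bar J$ follows from (4), and the lower bound on $J^\star$ from Theorem 1(b). Each $m_e$ is at least $\min_x\mathbb E|x+w_{1,0}|>0$. By Theorem 2, it suffices to find, for each fixed $\varepsilon\in(0,1]$, pump flows bounded by $\varepsilon$ with cost $O(n\log^2n)$.

*Reduction.* By Remark 3 and rescaling, we may assume that the inflow is standard Gaussian and $n=2^p$. For other $n$, append simulated basins downstream and then discard them. For a law supported in $[-B,B]$, draw a sign with conditional mean $w_{i,k}/B$. Multiply it by the absolute value of an independent $N(0,\pi B^2/2)$ variable. The product is Gaussian with conditional mean $w_{i,k}$.

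*The pump policy.* For $1\le j\le n$, let $\ell_j$ be the largest power of two dividing $j$. The Haar vectors

$$\psi_n=\frac{\mathbf 1}{\sqrt n},\qquad\psi_j=\frac{\mathbf 1_{(j-\ell_j,\,j]}-\mathbf 1_{(j,\,j+\ell_j]}}{\sqrt{2\ell_j}}\quad(j<n)$$

form an orthonormal basis. Put $x_j=\psi_j^T\hat h$ and $\gamma=(20(p+1))^{-1/2}$.

At each time, set $\hat f_j=\varepsilon a_j$. Starting from $a_0=0$ and $\bar a_n=0$, compute the $a_j$ in decreasing order of $\ell_j$ by

$$a_j=\bar a_j+\gamma(1-\bar a_j^2)\operatorname{sgn}x_j,\qquad\bar a_j=\tfrac12(a_{j-\ell_j}+a_{j+\ell_j})\quad(j<n).$$

Each scale thus uses a small part of the capacity left by the coarser scales. The identity

$$1\pm a_j=(1\pm\bar a_j)\big(1\pm\gamma(1\mp\bar a_j)\operatorname{sgn}x_j\big)\tag{11}$$

shows inductively that $|a_j|<1$.

Projecting the pump dynamics on $\psi_j$ shows that $x_j$ follows the recursion of Lemma 2 with noise $\psi_j^Tw_k$. The gains are

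$$\beta_n=\varepsilon\gamma/\sqrt n,\qquad\beta_j=\varepsilon\gamma(1-\bar a_j^2)\sqrt{2/\ell_j}\quad(j<n).$$

*The remaining capacity.* The noise sequences for different $j$ are independent. Condition on those with scale larger than $\ell_j$. This fixes the whole path of $\bar a_j$, and $x_j$ then has a symmetric law at every time.

Let $\Psi(a)=(1-a)^{-2}+(1+a)^{-2}$. For $|u|\le\frac12$ we have $\frac12\Psi(u)\le1+5u^2$. Hence (11) and the conditional symmetry give

$$\mathbb E\Psi(a_j)\le(1+20\gamma^2)\,\mathbb E\Psi(\bar a_j).$$

By convexity of $\Psi$ and induction over the $p+1$ scales,

$$\mathbb E(1-\bar a_j^2)^{-2}\le\tfrac12\mathbb E\Psi(\bar a_j)\le(1+20\gamma^2)^{p+1}\le3.$$

Lemma 2 now gives $\mathcal E\{x_j^2\}\le219\,\ell_j/(\varepsilon\gamma)^2$. Since $\sum_j\ell_j\le(p+1)n$, the pump cost is $O(np^2/\varepsilon^2)$, as required.

(b) By (4),

$$\bar J\ge\frac{\mathbf 1^TG\mathbf 1}{2n}=\frac2n\sum_{i\le n}i^2\ge\frac23n^2.$$

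Write $w_k=\xi_k\mathbf 1/\sqrt n+D^T\zeta_k$, with $(\xi_k,\zeta_k)$ standard Gaussian in $\mathbb R^{n+1}$. Each $(Dw_k)_e$ has variance at least one, so $c_em_e/2\ge\frac1{12}$.

Let $x$ follow the recursion of Lemma 2 with noise $\xi$ and gain $1/(24\sqrt n)$. Let each $y_i$ follow it with noise $\zeta_i$ and gain $1/24$. Then $\hat h=x\mathbf 1/\sqrt n+D^Ty$ is the pump trajectory for the flows

$$\hat f_i=\tfrac1{24}\big(\tfrac in\operatorname{sgn}x+\operatorname{sgn}y_i\big).$$

Since $\|\hat h\|^2\le2x^2+8\|y\|^2$, its cost is $O(n)$. As $\operatorname{tr}S=2n$, Theorem 2 and Remark 3 give $J^\star=O(n)$. ∎

### B. Performance of PGC

**Theorem 4.** *On the uniform cascade with independent standard Gaussian inflows, $J_{\rm PGC}\ge\kappa n^{3/2}$ for an absolute constant $\kappa>0$.*

PGC chooses each valve's direction from the total water stored upstream. In the downstream half, that total typically keeps its sign for a time of order $n$. Meanwhile the valves act as fixed check valves, which remove a local surplus no faster than diffusion does.

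*Proof:* **Step 1: the form of PGC.** Let $s_i=h_1+\dots+h_i$, so that $h=D^Ts$. PGC minimizes

$$2\|s-f\|^2+\tfrac12(h^+)^T(2I-L)^{-1}h^+,\qquad h^+=h-D^Tf,$$

over the box in which $f_i$ lies between $0$ and $\frac14(Dh)_i$. The minimizing flow is unique. On this box, the derivative in $f_i$ differs from $-4s_i$ by at most $4|f_i|+2\|h^+\|\le4\|h\|$. Therefore

$$f_i=\begin{cases}\frac14\max\{(Dh)_i,0\}&\text{if }s_i>\|h\|,\\[2pt]\frac14\min\{(Dh)_i,0\}&\text{if }s_i<-\|h\|.\end{cases}\tag{12}$$

**Step 2: a local energy inequality.** Fix a basin $o$ and a radius $r$ with $r<o<n-r$. Let $\|h\|_{[r]}$ be the Euclidean norm on $W_r=\{i:|i-o|\le r\}$, and put $\omega_i=\max\{1-|i-o|/r,0\}^2$. For adjacent basins,

$$|\omega_i-\omega_j|\le\sqrt{2(\omega_i+\omega_j)}\,/\,r.\tag{13}$$

It follows that

$$|\omega_i-\omega_j|\,|h_i^2-h_j^2|\le\tfrac14(\omega_i+\omega_j)(h_i-h_j)^2+2r^{-2}(h_i+h_j)^2.$$

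Substitution in (3) gives, for all $h$ and $z$, the Caccioppoli-type inequality

$$\sum_i\omega_i(h_i^+)^2+\tfrac14Q\le\sum_i\omega_ih_i^2+2r^{-2}\|h\|_{[r]}^2.\tag{14}$$

**Step 3: the direction persists.** Write $J=J_{\rm PGC}\ge n$, and suppose that $J=o(n^{3/2})$ along a sequence $n\to\infty$. Set

$$m=\lceil J^{1/2}n^{-1/4}\rceil,\qquad T=m^2,\qquad\lambda=m^{1/2}n^{3/4}.$$

Then $J/n\ll m\ll\sqrt n$ and $m\sqrt n\ll\lambda\ll n$.

Choose the center $o$ uniformly from the integers in $[n/2,3n/4]$. Choose a starting time uniformly from a sufficiently long horizon, and relabel it as time $0$. By the definition of $J$ and by (2), uniformly for $0\le t\le T$,

$$\mathbb E\|h_t\|^2=O(J),\qquad\mathbb E\|h_t\|_{[2m]}^2=O(mJ/n)=o(m^2),\qquad\mathbb Ef_{o,t}^2=O(1).\tag{15}$$

We use the following consequence of optional stopping. If $Y_t\ge0$ has conditional drift at most $b_t\ge0$, then

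$$\Pr\Big(\max_{t\le T}Y_t\ge u\Big)\le\Big(\mathbb EY_0+\sum_{t<T}\mathbb Eb_t\Big)\Big/u.$$

Write $O_P$ for a bound in probability, and take all maxima over $0\le t\le T$.

- The drift of $\|h_t\|^2$ is at most $n$, so $\max\|h_t\|=O_P(m\sqrt n)$.
- By (14) with $r=2m$, the weighted energy has drift at most $4m+\|h_t\|_{[2m]}^2/m^2$. Its weights are at least $\frac14$ on $W_m$, so $\max\|h_t\|_{[m]}^2=O_P(m^3)$. Hence $|s_{i,t}-s_{o,t}|=O_P(m^2)$, uniformly in $t$ and $i\in W_m$.
- We have $s_{o,t+1}=s_{o,t}-f_{o,t}+\xi_t$, where the $\xi_t$ are independent centered Gaussians with variance $o\in[n/2,n]$. By (15) and Doob's inequality, $\max|s_{o,t}-s_{o,0}|=O_P(m^2+m\sqrt n)$.

The bounds on $\|h_t\|$ and on the two storage differences are all small compared with $\lambda$.

We next show that $|s_{o,0}|>\lambda$ with probability tending to one. The function $\Phi(s)=\sqrt{s^2+\lambda^2}$ is convex and 1-Lipschitz, and $\Phi''\ge1/(12\lambda)$ on $[-2\lambda,2\lambda]$. Since $\lambda\ge\sqrt n$, the conditional drift of $\Phi(s_o)$ is at least

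$$\kappa_0(n/\lambda)\,\mathbf 1\{|s_o|\le\lambda\}-|f_o|,$$

with $\kappa_0>0$ absolute. The long-run average drift is zero, because $\mathbb E\|h\|^2$ grows at most linearly in time. For a long enough horizon, therefore, $\Pr(|s_{o,0}|\le\lambda)=O(\lambda/n)\to0$.

Consequently, for some $\epsilon_n\to0$, the following event $\mathcal G$ has probability tending to one:

1. The same case of (12) applies for all $i\in W_m$ and all $0\le t\le T$.
2. $\|h_T\|_{[m]}^2+T^{-1}\sum_{t=0}^T\|h_t\|_{[m]}^2\le\epsilon_nm^2$.

Fix a deterministic center and starting time for which $\Pr(\mathcal G)\to1$ still holds.

**Step 4: a small extra inflow cannot be removed.** Let $\tilde h$ be the PGC trajectory when $m^{-3/2}$ is added to $w_{i,t}$ for $i\in W_m$ and $0\le t<T$. The squared norm of this shift is at most $3$. Its Gaussian likelihood ratio therefore has second moment at most $\exp(3)$. By Cauchy–Schwarz, $\tilde h$ also satisfies $\mathcal G$ with probability tending to one.

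Fix an outcome on which both trajectories satisfy $\mathcal G$, and put $\Delta_t=\tilde h_t-h_t$. The trajectories agree at time $0$, so they follow the same case of (12). In either case the flow is a nondecreasing, $\frac14$-Lipschitz function of $(Dh)_i$. Hence there are openings $z_{e,t}\in[0,1]$ such that

$$\Delta_{i,t+1}=\big((I-L_{z_t})\Delta_t\big)_i+m^{-3/2}\qquad(|i-o|<m),\qquad\Delta_0=0.\tag{16}$$

Apply (14) to $\Delta_t$ with $r=m$, and let $Q_t$ be its dissipation term. Summing over $t$, and using (16) and condition 2 of $\mathcal G$, gives

$$\frac14\sum_{t<T}Q_t\le\sum_{t<T}\Big(2m^{-2}\|\Delta_t\|_{[m]}^2+2m^{-3/2}\sqrt{2m}\,\|\Delta_{t+1}\|_{[m]}\Big)=o(m^2).$$

On the other hand, multiplying (16) by $\omega_i$ and summing over $i$ and $t$ gives

$$Tm^{-3/2}\sum_i\omega_i=\omega^T\Delta_T+\sum_{t<T}\omega^TL_{z_t}\Delta_t.$$

The left side is at least $\frac23m^{3/2}$. The first term on the right is at most $\sqrt{2m}\,\|\Delta_T\|_{[m]}=o(m^{3/2})$. By (13) and Cauchy–Schwarz, the second is at most $(m\sum_tQ_t)^{1/2}=o(m^{3/2})$. This contradiction proves the theorem. ∎

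*Remark 4:* Theorems 3 and 4 describe growth in $n$. Their constants are not optimized, and they do not show that the proposed controller beats PGC on a network as small as the three-basin example of [1].

## VI. Conclusion

For $n$ identical basins in the balanced model (1), the static guarantee of [1] can be improved by a factor of order $n$ and no more. With uncorrelated inflows of equal variance, the sharp order is $n/\log^2n$. A uniform cascade attains both orders when its valves are used to emulate pumps. With independent Gaussian inflows, PGC misses the optimum on that cascade by a factor of order at least $\sqrt n/\log^2n$. We have not proved a matching upper bound for PGC, so its exact order remains between $n^{3/2}$ and $n^2$.
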